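\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the B-subdifferential formula for the affine-constrained $\ell_1$ proximal operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lin and Toh determined the B-subdifferential of the proximal mapping of the $\ell_1$ norm restricted to a hyperplane. We give a short proof of their formula that uses only the optimality conditions and the continuity of the proximal mapping. Wherever the Jacobian exists, it is an orthogonal projector determined by the support of the proximal point, so the points of nondifferentiability need not be located first. The differentiability criterion and the B-subdifferential of the dual multiplier, on which the original proof is built, follow afterwards in a few lines. For a hyperplane through the origin, the argument also gives the whole B-subdifferential at the degenerate points where Li, Lin and Toh exhibit one element.
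\end{abstract}

\section{Introduction}

Given a nonzero vector $\mu\in\R^n$ and a scalar $c$, let $q_{\mu,c}(z)$ equal $\|z\|_1$ if $\mu^\top z=c$ and $+\infty$ otherwise. For $\lambda>0$, the subject of this paper is the proximal mapping
\begin{equation}\label{eq:prox}
P(x):={\rm Prox}_{\lambda q_{\mu,c}}(x)=\underset{z\in\R^n}{\arg\min}\left\{\frac12\|z-x\|^2+\lambda\|z\|_1\ \middle\vert\ \mu^\top z=c\right\}.
\end{equation}
With $\mu=(1,\dots,1)^\top$, the penalty $q_{\mu,c}$ is used in regression with compositional covariates ($c=0$) \cite{lin2014} and in sparse subspace clustering ($c=1$) \cite{elhamifar2013}. A semismooth Newton method for such models needs the values of $P$ and elements of its B-subdifferential
\[
\partial_BP(x):=\left\{\lim_{k\to\infty}P'(x^k)\ \middle\vert\ x^k\to x,\ P\text{ is differentiable at each }x^k\right\}.
\]

Pourkamali-Anaraki et al.\ \cite{pourkamali2020} evaluated $P$ in the clustering case by solving a scalar equation for the dual multiplier. Li, Lin and Toh \cite{li2025} extended this to general $\mu$ and $c$. Their main result, \cite[Theorem 2]{li2025}, lists the elements of $\partial_BP(x)$ for $c\neq0$, and \cite[Theorem 3]{li2025} is its counterpart for $c=0$. The proof goes through the multiplier $w(x)$. Continuity of $w$ is obtained from slope estimates for the scalar equation. The points where $w$ is differentiable are then identified by combining four identities between directional derivatives. Finally, $\partial_Bw$ is computed and the results are transferred to $P$.

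There is also a general theory for polyhedral problems. The projection onto a polyhedron is affine on each cell of Robinson's normal manifold \cite{robinson1992}, and Tibshirani and Taylor \cite{tibshirani2012} used local affinity of this kind to differentiate the lasso fit. Yang et al.\ \cite[Theorem 1]{yang2026} described the B-subdifferential of a polyhedral projection by index sets when the active constraints are linearly independent. Hang et al.\ \cite{hang2022} characterized local smoothness of the proximal mapping of a polyhedral function. The closest general statement is in Deng \cite[proof of Lemma 3.1]{deng2026}. There $\R^n$ is covered by full-dimensional cells built from the faces of the epigraph, and the limiting Jacobians at $x$ are the projectors attached to the cells that contain $x$. To reach the formula of \cite{li2025} in this way, one must set up that geometry, list the faces for $q_{\mu,c}$, and decide which cells contain $x$.

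The proof given here needs neither the differential analysis of the multiplier nor any face structure. The optimality conditions split $x$ into three summands, the first of which is $P(x)$. Moving the summands separately shows that $P'(x)$, if it exists, depends only on the support of $P(x)$. It remains to see which supports occur near $x$. A single nonzero coordinate of $P(x)$ settles this: it gives the multiplier in closed form, and it can absorb any small violation of the constraint.

Some ingredients have precedents. Identity \eqref{eq:affine} below is a coordinate form of the local affinity just mentioned. Relation \eqref{eq:w} occurs in the proof of \cite[Proposition 6]{li2025}, after the continuity of $w$ has been established; here it is what proves continuity. Approaching $x$ with the multiplier held fixed is the idea of \cite[Theorem 1(b)]{li2025}. None of these results is assumed. We quote only the Lagrange multiplier rule and Moreau's theorem that the proximal mapping of a closed proper convex function is $1$-Lipschitz \cite{moreau1965}.

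Section~\ref{sec:kkt} records the optimality conditions. Sections~\ref{sec:multiplier} to~\ref{sec:main} prove the main formula, Section~\ref{sec:w} recovers the results on the multiplier, and Section~\ref{sec:c0} treats $c=0$. Section~\ref{sec:conclusion} is a brief summary.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $\supp z=\{i\mid z_i\neq0\}$. For $S\subseteq[n]$, the vector $y_S\in\R^n$ agrees with $y$ on $S$ and is zero on $S^\complement=[n]\setminus S$. The orthogonal projector onto
\[
L_S:=\{a\in\R^n\mid \mu^\top a=0,\ \supp a\subseteq S\}
\]
is denoted by $\Pi_S$. Thus $\Pi_\emptyset=0$. If $\mu_S\neq0$ and $u\in\{0,1\}^n$ is the indicator vector of $S$, then
\begin{equation}\label{eq:Pi}
\Pi_S={\rm Diag}(u)-\frac{\mu_S\mu_S^\top}{\|\mu_S\|^2},
\end{equation}
because $L_S$ is the orthogonal complement of $\mu_S$ among the vectors supported in $S$.

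\section{Optimality conditions for the proximal mapping}\label{sec:kkt}

A coordinate with $\mu_i=0$ separates from the others in \eqref{eq:prox}. As in \cite{li2025}, we therefore take all $\mu_i$ to be nonzero; see also Remark~\ref{rem:zero}.

\begin{proposition}\label{prop:kkt}
We have $z=P(x)$ if and only if $x=z+v+w\mu$ for some $v\in\R^n$ and $w\in\R$, where
\begin{equation}\label{eq:kkt}
\mu^\top z=c,\qquad \|v\|_\infty\le\lambda,\qquad v_i=\lambda\sign(z_i)\quad\text{for all }i\in\supp z.
\end{equation}
\end{proposition}
\begin{proof}
By the multiplier rule \cite[Theorems 23.8 and 27.4]{rockafellar1970}, a point $z$ with $\mu^\top z=c$ solves \eqref{eq:prox} if and only if $x-z\in\lambda\partial\|z\|_1+\R\mu$. The last two conditions in \eqref{eq:kkt} say that $v\in\lambda\partial\|z\|_1$.
\end{proof}

We call $(z,v,w)$ a \emph{KKT triple} of $x$, and $w$ a \emph{dual multiplier}. These multipliers are the solutions of $\mu^\top{\rm Prox}_{\lambda\|\cdot\|_1}(x-w\mu)=c$, as in \cite{li2025}. Note that \eqref{eq:kkt} involves neither $x$ nor $w$. We may thus choose any $(z,v)$ satisfying \eqref{eq:kkt} and any $w$, and conclude that $P(z+v+w\mu)=z$.

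\section{Derivation of the B-subdifferential of ${\rm Prox}_{\lambda q_{\mu,c}}(\cdot)$}

The main formula will be proved at every $x$ with $P(x)\neq0$. When $c\neq0$, this covers all of $\R^n$, since $\mu^\top P(x)=c$.

\subsection{A closed form for the dual multiplier}\label{sec:multiplier}

Suppose $P_j(x)\neq0$. By continuity, $P_j(y)$ has the same sign as $P_j(x)$ for all $y$ near $x$. Coordinate $j$ of Proposition~\ref{prop:kkt} then forces the multiplier of $y$ to be
\begin{equation}\label{eq:w}
w(y)=\frac{y_j-P_j(y)-\lambda\sign(P_j(x))}{\mu_j}.
\end{equation}
Hence the multiplier is unique and Lipschitz continuous near $x$.

Let $(z,v,w)$ be the KKT triple of $x$. Since $|x_i-w\mu_i|=|z_i|+|v_i|$, the index sets of \cite{li2025} take the form
\begin{equation}\label{eq:sets}
\begin{aligned}
\alpha(x)&:=\{i\mid |x_i-w(x)\mu_i|>\lambda\}=\supp z,\\
\beta(x)&:=\{i\mid |x_i-w(x)\mu_i|=\lambda\}=\{i\mid z_i=0,\ |v_i|=\lambda\},\\
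\gamma(x)&:=\{i\mid |x_i-w(x)\mu_i|<\lambda\}=\{i\mid |v_i|<\lambda\}.
\end{aligned}
\end{equation}

\subsection{Jacobian of ${\rm Prox}_{\lambda q_{\mu,c}}(\cdot)$}

The next proposition holds for every $c$ and every $x$, including points with $P(x)=0$.

\begin{proposition}\label{prop:jac}
Let $(z,v,w)$ be a KKT triple of $x$, and let $S=\supp z$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $P$ is differentiable at $x$, then $P'(x)=\Pi_S$.
\item If $|v_i|<\lambda$ for all $i\notin S$, then $P$ is differentiable at $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
The space $L_S^\perp$ is spanned by $\mu$ and the $e_i$ with $i\notin S$. So every $h\in\R^n$ can be written as
\[
h=a+b+\tau\mu,\qquad a\in L_S,\quad b_S=0,\quad \tau\in\R,
\]
and in any such representation $a=\Pi_Sh$. If $a$ is small, then $z+a$ has the same signs as $z$. If also $\|v+b\|_\infty\le\lambda$, then $(z+a,v+b,w+\tau)$ is a KKT triple of $x+h$, and so
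\begin{equation}\label{eq:affine}
P(x+h)=P(x)+\Pi_Sh.
\end{equation}

(a) Identity \eqref{eq:affine} applies to all small positive multiples of the following vectors: any element of $L_S$; the vector $\mu$; and, for each $i\notin S$, the vector $e_i$ if $v_i\le0$ or $-e_i$ if $v_i>0$. Thus $P'(x)$ and $\Pi_S$ agree on these vectors, which span $\R^n$.

(b) Now \eqref{eq:affine} applies to all small $(a,b,\tau)$. The corresponding vectors $h$ fill a neighborhood of $0$, since $(a,b,\tau)\mapsto h$ is linear and onto.
\end{proof}

\subsection{B-subdifferential of ${\rm Prox}_{\lambda q_{\mu,c}}(\cdot)$}\label{sec:main}

We can now prove the main formula. By \eqref{eq:Pi}, the set $\mathcal N(x)$ below is the one in \cite[Theorem 2]{li2025}, and the two inclusions are parts (a) and (b) of that theorem.

\begin{theorem}\label{thm:main}
Suppose $c\neq0$, or more generally $P(x)\neq0$. Then
\[
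\partial_BP(x)=\mathcal N(x):=\{\Pi_S\mid \alpha(x)\subseteq S\subseteq[n]\setminus\gamma(x)\}.
\]
\end{theorem}
\begin{proof}
\textbf{($\subseteq$)} Since $w(\cdot)$ is continuous by \eqref{eq:w}, the strict inequalities defining $\alpha(x)$ and $\gamma(x)$ persist at all $y$ near $x$. Hence $\alpha(x)\subseteq\alpha(y)\subseteq[n]\setminus\gamma(x)$. By Proposition~\ref{prop:jac}(a), $P'(y)=\Pi_{\alpha(y)}\in\mathcal N(x)$ whenever this Jacobian exists. The set $\mathcal N(x)$ is finite, so it contains every limit of such Jacobians.

\textbf{($\supseteq$)} Let $(z,v,w)$ be the KKT triple of $x$, and let $S=\alpha(x)\cup B$ with $B\subseteq\beta(x)$. Pick $j\in\alpha(x)$ and put
\begin{equation}\label{eq:d}
d=v_B-\frac{\mu^\top v_B}{\mu_j}\,e_j,
\end{equation}
so that $\mu^\top d=0$. For small $t>0$, set
\begin{equation}\label{eq:path}
z^t=z+td,\qquad v^t=v-t\,v_{S^\complement},\qquad x^t=z^t+v^t+w\mu.
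\end{equation}
The vector $z^t$ has the signs of $z$ on $\alpha(x)$, has entries $tv_i=\pm t\lambda$ on $B$, and vanishes off $S$. The vector $v^t$ agrees with $v$ on $S$, and $|v^t_i|\le(1-t)\lambda<\lambda$ off $S$. Thus $(z^t,v^t,w)$ is a KKT triple of $x^t$ with $\supp z^t=S$, and Proposition~\ref{prop:jac} shows that $P'(x^t)$ exists and equals $\Pi_S$. As $t\downarrow0$ we have $x^t\to x$, so $\Pi_S\in\partial_BP(x)$.
\end{proof}

\begin{remark}\label{rem:zero}
So far the only entry of $\mu$ that had to be nonzero is $\mu_j$. If $c\neq0$, some index $j$ satisfies $\mu_jP_j(x)\neq0$. With this choice of $j$, the case $c\neq0$ of Theorem~\ref{thm:main} holds, with the same proof, for every nonzero $\mu$.
\end{remark}

\subsection{Differentiability and the dual multiplier mapping}\label{sec:w}

The proof above did not use the differentiability criteria of \cite[Propositions 5 and 6]{li2025} or the description of $\partial_Bw$ in \cite[Theorem 1]{li2025}. Both are now easy to recover.

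\begin{theorem}\label{thm:w}
Suppose $P(x)\neq0$. The following are equivalent: {\rm(i)} $\beta(x)=\emptyset$; {\rm(ii)} $P$ is differentiable at $x$; {\rm(iii)} $w(\cdot)$ is differentiable at $x$. Whether or not they hold,
\[
\partial_Bw(x)=\left\{\mu_S^\top/\|\mu_S\|^2\ \middle\vert\ \alpha(x)\subseteq S\subseteq[n]\setminus\gamma(x)\right\}.
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:jac}(b) gives (i)$\Rightarrow$(ii), and \eqref{eq:w} gives (ii)$\Rightarrow$(iii).

Assume (iii), write $g=\nabla w(x)$, and suppose that $i\in\beta(x)$. Let $(z,v,w)$ be the KKT triple of $x$. For $k\notin\alpha(x)$, moving $v$ slightly along a suitable one of $\pm e_k$ preserves \eqref{eq:kkt}. The multiplier is therefore constant on a segment from $x$ in that direction, and $g_k=0$. For $j\in\alpha(x)$, moving $z$ slightly along $d=v_i(e_i-\mu_ie_j/\mu_j)$, which is \eqref{eq:d} with $B=\{i\}$, also preserves \eqref{eq:kkt}. So $g^\top d=0$, and $g_i=0$ gives $g_j=0$. Hence $g=0$, which contradicts $w(x+t\mu)=w(x)+t$. This proves (iii)$\Rightarrow$(i).

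Fix $j\in\alpha(x)$. Near $x$, the mappings $P$ and $w$ are thus differentiable at the same points $y$, and there $w'(y)=e_j^\top(I-P'(y))/\mu_j$ by \eqref{eq:w}. As $P'$ takes finitely many values,
\[
\partial_Bw(x)=\{e_j^\top(I-Q)/\mu_j\mid Q\in\partial_BP(x)\}.
\]
By \eqref{eq:Pi}, $e_j^\top(I-\Pi_S)/\mu_j=\mu_S^\top/\|\mu_S\|^2$ whenever $j\in S$. Theorem~\ref{thm:main} now gives the formula.
\end{proof}

\begin{remark}
In \cite[Proposition 4]{li2025} the multiplier is also said to be convex. None of the formulas depends on this, and it does not hold in general. For $\mu=(1,1)^\top$ and $\lambda=c=1$, the multipliers at $(0,-5)$, $(0,-3)$ and $(0,-1)$ are $-3$, $-2$ and $-2$.
\end{remark}

\subsection{The case $c=0$}\label{sec:c0}

Following \cite{li2025}, put
\[
E_L(x)=\max_{i\in[n]}\left(\frac{x_i}{\mu_i}-\frac{\lambda}{|\mu_i|}\right),\qquad
E_R(x)=\min_{i\in[n]}\left(\frac{x_i}{\mu_i}+\frac{\lambda}{|\mu_i|}\right).
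\]
Let $I_L$ and $I_R$ be the sets of indices attaining this maximum and this minimum. The next theorem contains \cite[Theorem 3]{li2025}, which in case (c) asserts only that $0\in\partial_BP(x)$.

\begin{theorem}\label{thm:c0}
Suppose $c=0$, and let $x\in\R^n$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $E_L(x)>E_R(x)$, then $\partial_BP(x)=\mathcal N(x)$.
\item If $E_L(x)<E_R(x)$, then $\partial_BP(x)=\{0\}$.
\item If $E_L(x)=E_R(x)$, then
\[
\partial_BP(x)=\{0\}\cup\{\Pi_S\mid S\subseteq I_L\cup I_R,\ S\cap I_L\neq\emptyset,\ S\cap I_R\neq\emptyset\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The triple $(0,x-w\mu,w)$ is a KKT triple of $x$ exactly when $\|x-w\mu\|_\infty\le\lambda$, that is, when $E_L(x)\le w\le E_R(x)$. So $P(x)\neq0$ in case (a), and Theorem~\ref{thm:main} applies. In case (b), $P$ vanishes near $x$, because $E_L$ and $E_R$ are continuous.

In case (c), $x$ has a unique KKT triple $(0,v,w)$, with $w=E_L(x)=E_R(x)$, and
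\[
I_L=\{i\mid v_i=\lambda\sign(\mu_i)\},\qquad I_R=\{i\mid v_i=-\lambda\sign(\mu_i)\}.
\]

\textbf{($\subseteq$)} Let $x^k\to x$ with $P'(x^k)\to Q$, and let $(z^k,v^k,w^k)$ be a KKT triple of $x^k$. Then $z^k\to0$ and $\|v^k\|_\infty\le\lambda$, so $\{w^k\}$ is bounded as well. Pass to a subsequence along which the triples converge and the $z^k$ have a common sign vector, with support $S$. Proposition~\ref{prop:jac}(a) gives $Q=\Pi_S$. The limit is a KKT triple of $x$, so $v^k\to v$, and hence $v_i=\lambda\sign(z^k_i)$ for $i\in S$. It follows that $S\subseteq I_L\cup I_R$, with $\mu_iz_i^k>0$ on $S\cap I_L$ and $\mu_iz_i^k<0$ on $S\cap I_R$. Since $\mu^\top z^k=0$, the set $S$ is empty or meets both $I_L$ and $I_R$.

\textbf{($\supseteq$)} Let $S\subseteq I_L\cup I_R$ be empty or meet both sets. Define $d_i=0$ off $S$ and
\[
d_i=\frac{1}{\mu_i\,|S\cap I_L|}\quad(i\in S\cap I_L),\qquad
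d_i=\frac{-1}{\mu_i\,|S\cap I_R|}\quad(i\in S\cap I_R).
\]
Then $\mu^\top d=0$, $\supp d=S$, and $v_i=\lambda\sign(d_i)$ on $S$. With this $d$, with $z=0$ and with $0<t<1$, formula \eqref{eq:path} again gives a KKT triple of $x^t$ such that $\supp z^t=S$ and $|v_i^t|<\lambda$ off $S$. Proposition~\ref{prop:jac} yields $P'(x^t)=\Pi_S$, and letting $t\downarrow0$ gives $\Pi_S\in\partial_BP(x)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The formula of Li, Lin and Toh rests on two elementary facts. The Jacobian of the proximal mapping is determined by the support of the proximal point, and one nonzero coordinate of that point controls both the multiplier and the constraint. When the proximal point is zero, no such coordinate is available, and the entering coordinates must balance one another. This is the source of the condition in Theorem~\ref{thm:c0}(c), which completes the description of $\partial_B{\rm Prox}_{\lambda q_{\mu,c}}(x)$ for all $c$ and $x$.

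\end{document}
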